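# Dropout Algorithms Need Not Converge to a Point: A Gaussian Example and a Tail Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Senen-Cerda and Sanders (2020) state that projected dropout converges almost surely to a single stationary point, provided that the activation is smooth enough, the data have finite moments, and a boundary condition holds. Their argument gives convergence to a connected set of stationary points. We show that the set cannot be replaced by a point.

Take a tanh or logistic network with four standard Gaussian inputs and one hidden layer of any width, whose units are kept with any probability $p\in(0,1]$. We construct binary labels and a ball that satisfy all of their assumptions, and for which the limit points of the iterates almost surely fill an arc, from every initialization in the ball. The labels can be adapted to any Robbins–Monro step sizes, and one choice serves all step sizes $ct^{-\gamma}$ with $1/2<\gamma\le1$.

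We then locate the limit of the guarantee for this architecture, for $2/3<\gamma\le 1$ and balls without stationary boundary points. If the input $X$ has a rotation-invariant log-concave density, then convergence to a point holds for all binary labels if and only if $\sum_k k^{-1}(\mathbb E|X|^k)^{-1/k}=\infty$. If only finite moments are assumed, then among smooth activations with polynomially bounded derivatives it holds exactly for the polynomials.

## 1 Introduction

Dropout (Hinton et al., 2012) trains a neural network (NN) by switching off a random set of units before each step of stochastic gradient descent (SGD). A basic question about this recursion is whether the weights settle down.

Senen-Cerda and Sanders (2020, Section 3.1) address this question in a proposition with two parts. Under their assumptions (N1)–(N4), the projected iterates approach a limit set of a differential equation. Under further smoothness (N5) and a boundary condition (N6), the iterates are stated to converge to one stationary point. The theorem of Kushner and Yin (2003) behind the second part yields one *connected set* of stationary points. The difference matters, because the predictions of the network can vary along such a set.

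One might expect the gap to be harmless for standard networks. With an analytic activation the risk is an average of analytic functions, and for bounded data it is itself analytic. We show that Gaussian tails already suffice to destroy convergence, and we determine how light the tails must be to restore it.

### 1.1 Dropout and SGD

Let $\Psi_W$ be a NN with weights $W$, let $F$ be a random $\{0,1\}$-valued filter, and let $(X,Y)$ be an input and its label. The dropout risk and its stochastic gradient are
$$\mathcal D(W)=\mathbb E|\Psi_{F\odot W}(X)-Y|^2,\qquad \Delta(W)=\nabla_W|\Psi_{F\odot W}(X)-Y|^2,$$
where $\odot$ is the componentwise product. Projected dropout is the recursion
$$W_{t+1}=\mathrm P_{\mathcal H}(W_t-\alpha_t\Delta_t),\qquad t\ge1. \tag{1}$$
Here $\mathrm P_{\mathcal H}$ projects onto a compact convex set $\mathcal H$, and $\Delta_t$ is $\Delta(W_t)$ computed from a fresh independent copy of $(F,X,Y)$.

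The *stationary set* $S_{\mathcal H}$ consists of the points of $\mathcal H$ where $-\nabla\mathcal D$ is zero or an outer normal. The *limit set* of the iterates is the set of their subsequential limits.

### 1.2 Summary of results

**Result 1** (Informal statement of Proposition 5, Gaussian case). *Take a tanh or logistic NN with input $X\sim\mathrm{Normal}(0,I_4)$ and one hidden layer. Fix its width, the keep probability of its hidden units, and Robbins–Monro step sizes. There are a binary label and a ball $\mathcal H$, satisfying (N1)–(N6), such that from every initialization in $\mathcal H$ the limit set of (1) is almost surely an arc of positive length.*

The example is governed by the growth of the moments $\ell_k=(\mathbb E|X|^k)^{1/k}$, through the condition
$$\sum_{k\ge1}\frac1{k\,\ell_k}=\infty. \tag{2}$$

**Result 2** (Informal statement of Corollary 12). *Consider the same architecture with step sizes $ct^{-\gamma}$, $2/3<\gamma\le1$, and balls without stationary boundary points.*

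*(a) For tanh or logistic activation and an input with a rotation-invariant log-concave density, convergence to a point holds for all binary labels exactly when (2) holds.*

*(b) A smooth activation with polynomially bounded derivatives gives this guarantee for all inputs with finite moments exactly when it is a polynomial.*

Gaussian inputs have $\ell_k\asymp\sqrt k$ and violate (2). If the density is proportional to $\exp(-e^{|x|^\beta})$ for large $|x|$, then $\ell_k\asymp(\log k)^{1/\beta}$, so (2) holds exactly when $\beta\ge1$. The borderline thus lies at doubly exponential tails.

### 1.3 Literature overview

The closest positive result is due to Dereich and Kassing (2021), following Absil et al. (2005) and Tadić (2015). They prove that bounded SGD iterates converge for NNs with analytic activation and *compactly supported* data, for step sizes with $2/3<\gamma\le1$. For tanh and logistic networks we weaken compact support to (2), and our examples show that this condition is sharp.

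Smooth gradient flows can wind forever along a spiral valley (Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005), and we borrow this idea. Besançon and Le (2026) adapt it to deterministic discrete algorithms. Dereich and Kassing (2022) give a nonconvergent diffusion, and Kong (2026) gives a nonsmooth mini-batch example. In these works the objective is designed freely, whereas here the network and the input law are given and only the label is free. We know of no earlier example for the risk of a NN with a standard smooth activation. Devlin and Sanders (2025) study a different failure of dropout, in which the filters disconnect a deep narrow network.

Several of our tools also have precedents. Spherical harmonics for shallow NNs appear in Bach (2017), and the special role of polynomial activations in Leshno et al. (1993). Following a noisy system through its projection along stable fibres is in the spirit of Katzenberger (1991). The probabilistic argument adapts the trap-avoidance scheme of Pemantle (1990) and Brandière and Duflo (1996).

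### A word on notation

Norms $|\cdot|$ are Euclidean, and we identify $\mathbb C$ with $\mathbb R^2$. Positive constants $c,C$ may change between lines. We write $\tau_t=(\sum_{s\ge t}\alpha_s^2)^{1/2}$, and $\mathcal F_t$ for the history before $\Delta_t$ is drawn. The open hemisphere of $S^3\subset\mathbb R^4$ with positive first coordinate is $S^3_+$.

## 2 Model

### 2.1 Networks, and their filters

We use the following assumptions.

- **(A1)** The activation $\sigma$ is smooth, and it and each of its derivatives grow at most polynomially.
- **(A2)** All moments of $X$ are finite, and $Y$ is bounded.
- **(A3)** $\alpha_t>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
- **(A4)** $\mathcal H$ is a closed ball, and $S_{\mathcal H}$ lies in its interior.

Together they imply (N1)–(N6). By (A1)–(A2), $\mathcal D$ is smooth, $\mathbb E\Delta=\nabla\mathcal D$, and all moments of $\Delta(W)$ are locally bounded.

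Suppose in addition that $S_{\mathcal H}$ has finitely many connected components, with $\mathcal D$ constant on each. Then Kushner and Yin (2003, Chapter 5, Theorem 2.1) give, almost surely,
$$\operatorname{dist}(W_t,S_{\mathcal H})\to0. \tag{3}$$
Also $\alpha_t\Delta_t\to0$ almost surely, because $\sum_t\alpha_t^2\mathbb E|\Delta_t|^2<\infty$. By (A4), the projection then acts only finitely often.

Our examples use the following shallow model.

- **(S)** The weights are $W=(a_j,w_j)_{j\le D}\in(\mathbb R\times\mathbb R^4)^D$, and
$$\Psi_{F\odot W}(x)=\sum_{j=1}^D F_j\,a_j\,\sigma(w_j\cdot x).$$
The filter $F\in\{0,1\}^D$ is independent of $(X,Y)$, and $p_{ij}=\mathbb E[F_iF_j]>0$ for all $i,j$.

This includes dropout of the hidden units with any keep probability $p\in(0,1]$.

### 2.2 Labels, and their risk functions

Every measurable $y:\mathbb R^4\to[-1,1]$ defines a label $Y\in\{-1,1\}$ through $\mathbb E[Y\mid X]=y(X)$. Put
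$$K(w,w')=\mathbb E[\sigma(w\cdot X)\sigma(w'\cdot X)],\qquad G_y(w)=\mathbb E[y(X)\sigma(w\cdot X)].$$
Under (S) the risk is
$$\mathcal D_y(W)=1+\sum_{i,j}p_{ij}a_ia_jK(w_i,w_j)-2\sum_jp_{jj}a_jG_y(w_j). \tag{4}$$
We use this formula for every bounded $y$. The map $y\mapsto G_y$ is linear and continuous from $L^\infty$ to $C^\infty(\mathbb R^4)$.

We need the range of this map to contain enough cutoff functions. Let $(N_k)$ be nondecreasing and log-convex, with $N_0=1$. The *Denjoy–Carleman class* $\mathcal C_N$ consists of the smooth functions whose derivatives of order $k$ are locally bounded by $C^{k+1}k!N_k$. It contains the analytic functions and is closed under products and composition (Bierstone and Milman, 2004, Section 2 and Theorem 4.7). A function on $S^3$ belongs to $\mathcal C_N$ if its $0$-homogeneous extension does.

By the Denjoy–Carleman theorem (Hörmander, 1983, Theorem 1.3.8), the series $\sum_kN_{k-1}/(kN_k)$ and $\sum_k(k!N_k)^{-1/k}$ converge or diverge together. If they diverge, the class is called *quasianalytic*. If they converge, it contains a nonzero compactly supported function. Squaring, integrating and rescaling then gives a nondecreasing $\psi\in\mathcal C_N$ with
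$$\psi=0\text{ on }(-\infty,1/2],\qquad \psi=1\text{ on }[2/3,\infty). \tag{5}$$

**Definition 3.** Let $\sigma$ satisfy (A1), and let $X\in\mathbb R^4$ have finite moments and a positive rotation-invariant density. The pair $(\sigma,X)$ is *flexible* if the following holds for some class $\mathcal C_N$ that is not quasianalytic. For all $g_0,g_1,g_2\in\mathcal C_N$ with compact support in $S^3_+$, there is a bounded measurable $y$ with
$$(r\partial_r)^iG_y(r\omega)\big|_{r=1}=g_i(\omega)\qquad(\omega\in S^3_+,\ i=0,1,2). \tag{6}$$

**Lemma 4.** *The pair $(\sigma,X)$ is flexible in each of the following cases.*

*(a) $\sigma$ is tanh or logistic, $X\in\mathbb R^4$ has a rotation-invariant log-concave density, and (2) fails.*

*(b) $\sigma$ satisfies (A1) and is not a polynomial, and $X\in\mathbb R^4$ has density proportional to $e^{-|x|^\beta}$ with $0<\beta<1$.*

The proof is in Appendix A.

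## 3 Nonconvergence of projected dropout algorithms

**Proposition 5.** *Assume (S), let $(\sigma,X)$ be flexible, and let $(\bar\alpha_t)$ satisfy (A3). There are a label $Y\in\{-1,1\}$, a closed ball $\mathcal H$, and a circular arc $\mathcal A\subset\operatorname{int}\mathcal H$ of positive length with*
$$S_{\mathcal H}=\mathcal A=\arg\min_{\mathcal H}\mathcal D,$$
*such that the following holds. Let $\alpha_t=c\bar\alpha_t$ or $\alpha_t=ct^{-\gamma}$, with any $c>0$ and $\gamma\in(1/2,1]$. Then for every $W_1\in\mathcal H$, the limit set of (1) is almost surely all of $\mathcal A$. Moreover, there is an input $x$ at which the prediction $\Psi_{W_t}(x)$ almost surely has no limit.*

The projection is not responsible for this behaviour.

**Corollary 6.** *For the same label and step sizes, the unprojected iterates are bounded and have limit set $\mathcal A$ with probability at least*
$$1-C\Bigl(\operatorname{dist}(W_1,\mathcal A)^2+\sum_t\alpha_t^2\Bigr),$$
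*where $C$ depends on neither $W_1$ nor $(\alpha_t)$.*

### 3.1 Discussion

Proposition 5 contradicts the single-point conclusion of Senen-Cerda and Sanders (2020), and it shows that convergence to a connected stationary set is the best possible conclusion under their assumptions. Demanding more derivatives in (N5) cannot help, since tanh is analytic. Nondegenerate noise cannot help either: in the example, $\Delta$ has positive definite covariance on $\mathcal A$.

The case $F\equiv1$ is allowed, so the result also applies to plain SGD. The labels are engineered, and they depend on the width and on the law of the filter. We make no claim about typical labels.

### 3.2 Sketch of the proof

The proof consists of four lemmas, which are proved in Appendices B–E. The first uses a symmetric label to create two exactly flat directions.

**Lemma 7.** *Assume (S) and flexibility. There are $y_0$ with $\|y_0\|_\infty\le1/4$, nonzero numbers $a_j^*$, and distinct $b_j^*\in(0,1)$ with the following property. Put $s_j^*=(1-(b_j^*)^2)^{1/2}$ and $\omega_j(\theta)=(b_j^*,s_j^*\theta)$. Every point of the sphere*
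$$\Sigma=\{(a_j^*,\omega_j(\theta))_{j\le D}:\theta\in S^2\}$$
*is critical for $\mathcal D_{y_0}$, with a positive semidefinite Hessian whose kernel is the tangent plane of $\Sigma$.*

Next we design a planar valley that winds around the segment $I=[-\delta,\delta]\subset\mathbb C$. Use elliptic coordinates $z=\delta\cosh(\mu+i\nu)$ with $\mu\ge0$, so that $I=\{\mu=0\}$. With $\psi$ from (5), set
$$\varphi=\nu+100\log\mu,\qquad \chi(\mu)=\psi\bigl(-\log\mu/\|\psi'\|_\infty\bigr),$$
$$h_m=\psi(2^m\mu)\,\mu^2\,(2+\chi(\mu)\cos\varphi),\qquad h=\sum_{m\ge0}\rho_mh_m.$$
Each $h_m$ vanishes near $I$ and belongs to $\mathcal C_N$. The amplitudes $\rho_m>0$ are always taken small enough for the series to converge in $C^\infty$.

**Lemma 8.** *(i) The function $h$ is nonnegative and vanishes exactly on $I$. On $\{|z|\le1\}$ we have $h\le C|\nabla h|$.*

*(ii) If $|z|\ge2\delta$, then $z\cdot\nabla h>0$.*

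*(iii) Let $\Omega$ be either half-plane $\{\pm\operatorname{Re}z<\delta\}$. For all large $m$ there is a smooth $\phi_m:\Omega\to[0,1]$, equal to $1$ where $\mu\le\frac232^{-m}$ and to $0$ where $\mu\ge2^{-m}$, such that $\|\phi_m\|_{C^2}\le C16^m$ and*
$$\nabla\phi_m\cdot(\nabla h+e)\ge0\quad\text{whenever }|e|\le|\nabla h|/4.$$

Thus each $\phi_m$ is a wall that a descending path can pass only by going around an endpoint of $I$. The third lemma plants this landscape on $\Sigma$.

**Lemma 9.** *Assume (S) and flexibility. There are $\delta>0$ and $\bar\rho_m>0$ such that every choice $0<\rho_m\le\bar\rho_m$ admits a binary label, a closed ball $\mathcal H$, a circular arc $\mathcal A\subset\Sigma\cap\operatorname{int}\mathcal H$, an open set $\mathcal N\supset\mathcal A$, and a $C^2$ submersion $\zeta:\mathcal N\to\mathbb C$ with the following properties.*

*(i) $S_{\mathcal H}=\mathcal A$, and $\zeta$ maps $\mathcal A$ homeomorphically onto $I$.*

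*(ii) On $\mathcal N$ we have $\mathrm d\zeta(\nabla\mathcal D)=\Gamma\,(\nabla h(\zeta)+e)$, with functions satisfying $0<\Gamma\le C$ and $|e|\le|\nabla h(\zeta)|/4$.*

*(iii) The covariance of $\Delta$ is positive definite on $\mathcal N$.*

It remains to exclude that noise carries the iterates through all the walls. Let $\eta_m=\sup\{|\nabla h(z)|:\mu(z)\le2^{-m}\}$.

**Lemma 10.** *In the setting of Lemma 9, assume (A3). Suppose that there are integers $m_t\to\infty$ with*
$$4^{m_t}\tau_t\to0,\qquad \sum_t\alpha_t\eta_{m_t}/\tau_t<\infty. \tag{7}$$
*Then for every $W_1\in\mathcal H$ the limit set of (1) is almost surely $\mathcal A$.*

Rapidly decreasing amplitudes ensure (7). Appendix E.2 makes this choice and completes the proofs of Proposition 5 and Corollary 6.

## 4 Convergence to a point for light tails

The converse does not need the shallow model. It is proved in Appendix F.

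**Proposition 11.** *Consider a fully connected NN of any depth, widths and input dimension, with any law of $\{0,1\}$-valued filters. Assume (A2), and let $\alpha_t=ct^{-\gamma}$ with $2/3<\gamma\le1$. Suppose that $\sigma$ is a polynomial, or that $\sigma$ is tanh or logistic and (2) holds. Then the unprojected iterates converge to a critical point almost surely on the event that they are bounded. Under (A4), the iterates of (1) converge to a critical point almost surely.*

Fix a width and a filter law in (S), and step sizes $ct^{-\gamma}$ with $2/3<\gamma\le1$. Say that $(\sigma,X)$ *guarantees a limit* if (1) converges almost surely for every binary label, every ball satisfying (A4), and every initialization in that ball. Lemma 4 and Propositions 5 and 11 give the following.

**Corollary 12.** *(a) Let $\sigma$ be tanh or logistic, and let $X\in\mathbb R^4$ have a rotation-invariant log-concave density. Then $(\sigma,X)$ guarantees a limit if and only if (2) holds.*

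*(b) Let $\sigma$ satisfy (A1). Then $(\sigma,X)$ guarantees a limit for every $X\in\mathbb R^4$ with finite moments if and only if $\sigma$ is a polynomial.*

## 5 Conclusion

Smoothness and finite moments force dropout toward a stationary set, but they do not force it to choose a point of that set. For shallow tanh and logistic networks with rotation-invariant log-concave inputs in $\mathbb R^4$, condition (2) is exactly what is missing, within the step size range of Corollary 12. We have not treated smaller input dimensions, filters on individual edges in the counterexample, or the positive direction for $\gamma\le2/3$.

# Appendix

## A Flexibility – Proof of Lemma 4

Write $f(|x|)$ for the density of $X$, and $\Theta=u\,\mathrm d/\mathrm du$ for the Euler operator in one variable.

### A.1 Tanh and logistic activation

We treat tanh and construct an odd $y$. The logistic function is $(1+\tanh(u/2))/2$, so that case follows by applying the result to $X/2$ and using $2y(x/2)$.

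*Step 1: tails.* The function $f$ is nonincreasing and decays at least exponentially. Since (2) fails, $\ell_k\to\infty$, so $f>0$ everywhere. Borell's lemma gives $\ell_{q'}\le C(q'/q)\ell_q$ for $1\le q\le q'$ (Brazitikos et al., 2014, Theorem 2.4.6). By the Paley–Zygmund inequality,
$$\mathbb P(|X|\ge\ell_q/2)\ge(1-2^{-q})^2(\ell_q/\ell_{2q})^{2q}\ge e^{-Cq}.$$
Since $\mathbb P(|X|\ge R)\le f(R)^{1/2}\int f(|x|)^{1/2}\mathrm dx$, we get $f(\ell_q/2)\ge e^{-Cq}$.

For large $k$, let $q=q(k)$ be the largest even integer with $q\ell_q\le k$, and put $R_k=\ell_q/2$. Maximality and Borell's lemma give
$$R_k\to\infty,\qquad 2q\le k/R_k\le Cq,\qquad k\le Cq^2,\qquad f(R_k)\ge e^{-Cq}. \tag{8}$$

*Step 2: the class.* Choose $\delta_j>0$ with $\sum_kk^{-1}\min(1/\ell_k,\delta_j)\le2^{-j}$, and define $1/\ell'_k=\sum_{j\ge1}\min(1/\ell_k,\delta_j)$. Then $\ell'_k\ge1$ is nondecreasing, $\ell'_k/\ell_k\to0$, and $\sum_k1/(k\ell'_k)<\infty$. Thus $N_k=\ell'_1\cdots\ell'_k$ defines a class that is not quasianalytic.

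Let $g\in\mathcal C_N$ on $S^3$, and let $g^{[k]}$ be its spherical harmonic component of degree $k$. The spherical Laplacian is $\mathsf L=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$. A product of $q$ of these vector fields expands as a sum over partitions of $\{1,\dots,q\}$. A partition with $l$ blocks contributes an $l$-th derivative along vectors of norm at most one. There are at most $2^qq!$ ordered partitions, so $\|\mathsf L^{q/2}g\|_\infty\le C^{q+1}q!N_q$.

The harmonics of degree $k$ have eigenvalue $-k(k+2)$ and span a space of dimension $(k+1)^2$. With $q=q(k)$, it follows that
$$\|g^{[k]}\|_\infty\le(k+1)k^{-q}C^{q+1}q!N_q\le C(k+1)(C\ell'_q/\ell_q)^q. \tag{9}$$

*Step 3: the multipliers.* Let $U_k$ be the Chebyshev polynomial of the second kind. If $y(x)=u(|x|)g^{[k]}(x/|x|)$, the Funk–Hecke formula gives
$$G_y(r\omega)=g^{[k]}(\omega)\,\mathbb E[u(|X|)\lambda_k(r|X|)], \tag{10}$$
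where
$$\lambda_k(R)=\frac2{\pi(k+1)}\int_{-1}^1\tanh(Rs)U_k(s)\sqrt{1-s^2}\,\mathrm ds.$$
For odd $k$ define
$$d_k=\min_{\max_i|c_i|=1}\mathbb E\Bigl|\sum_{i=0}^2c_i\Theta^i\lambda_k(|X|)\Bigr|.$$
We claim that $d_k>0$ for all odd $k$, and that $d_k\ge e^{-Cq(k)}$ for large odd $k$.

The function $\lambda_k$ is analytic on $\mathbb R$, and its Taylor coefficients at $0$ of odd order $n\ge k$ are all nonzero. If $d_k=0$, a nonzero polynomial $c_0+c_1n+c_2n^2$ would vanish at all these $n$. This proves the first claim.

For the second, use the identities
$$\tanh s=\sum_{j\ge0}\frac{2s}{s^2+\pi^2(j+\frac12)^2},\qquad \frac1\pi\int_{-1}^1\frac{U_k(s)\sqrt{1-s^2}}{z-s}\,\mathrm ds=(z-\sqrt{z^2-1})^{k+1}.$$
Evaluating at $z=iv_j$, with $v_j=(2j+1)\pi/(2R)$, gives
$$\lambda_k(R)=\frac{4(-1)^{(k-1)/2}}{k+1}\sum_{j\ge0}T_j,\qquad T_j=R^{-1}e^{-(k+1)\operatorname{arsinh}v_j}.$$
Let $\kappa(v)=(k+1)v/\sqrt{1+v^2}$ and $\kappa_j=\kappa(v_j)$. Then
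$$\Theta T_j=(\kappa_j-1)T_j,\qquad \Theta^2T_j=\bigl((\kappa_j-1)^2-\kappa_j/(1+v_j^2)\bigr)T_j.$$
Moreover $\kappa_j\le(2j+1)\kappa_0$, and
$$T_j/T_0=\exp\Bigl(-\int_{v_0}^{v_j}\kappa(v)\,\frac{\mathrm dv}v\Bigr)\le(2j+1)^{-\kappa_0}.$$
Hence $\Theta^i\lambda_k=(1+o(1))\kappa_0^i\lambda_k$ for $i\le2$, as $\kappa_0\to\infty$.

Put $\bar\kappa=\pi(k+1)/(2R_k)$, which tends to infinity by (8). Uniformly in $s\in[1/2,1]$ and in the $c_i$,
$$\sum_ic_i(\Theta^i\lambda_k)(sR_k)=\lambda_k(sR_k)\Bigl(\sum_ic_i\bar\kappa^is^{-i}+o\bigl(\max_i|c_i|\bar\kappa^i\bigr)\Bigr).$$
The functions $1,s^{-1},s^{-2}$ are linearly independent, so the bracket has $L^1[1/2,1]$ norm at least $c$ for large $k$. By (8), both $|\lambda_k|\ge4T_0/(k+1)$ and the density of $|X|$ are at least $e^{-Cq}$ on $[R_k/2,R_k]$. This proves the second claim.

*Step 4: assembly.* By the Hahn–Banach theorem there are functions $u_{k,j}$ with $\|u_{k,j}\|_\infty\le1/d_k$ and
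$$\mathbb E[u_{k,j}(|X|)\Theta^i\lambda_k(|X|)]=\mathbf 1[i=j]\qquad(0\le i,j\le2).$$
Extend each $g_j$ from $S^3_+$ to an odd function, and put
$$y(x)=\sum_{j=0}^2\sum_{k\text{ odd}}u_{k,j}(|x|)\,g_j^{[k]}(x/|x|).$$
By (8), (9) and $\ell'_q/\ell_q\to0$, the terms with large $k$ are bounded by $e^{-q(k)}\le e^{-c\sqrt k}$. The series therefore converges uniformly, and (10) gives (6). ∎

### A.2 Nonpolynomial activation

Take $1<s<1/\beta$ and the Gevrey class $N_k=k!^{s-1}$. Let $g\in\mathcal C_N$ have compact support in $S^3_+$. Let $\phi\in\mathcal C_N$ be complex-valued with compact support in $(0,\infty)$, and write $\check\phi$ for its inverse Fourier transform.

Let $M$ be the inverse Fourier transform of $\phi(|\xi|)g(\xi/|\xi|)$ on $\mathbb R^4$. Repeated integration by parts gives $|M(x)|\le Ce^{-c|x|^{1/s}}$, so $y(x)=\operatorname{Re}M(x)/f(|x|)$ is bounded.

For $\omega\in S^3_+$ we have $\hat M(u\omega)=g(\omega)\phi(u)$ for all real $u$. Thus $x\mapsto\omega\cdot x$ sends $M(x)\mathrm dx$ to $g(\omega)\check\phi(u)\mathrm du$, and
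$$(r\partial_r)^iG_y(r\omega)\big|_{r=1}=g(\omega)\operatorname{Re}\int\check\phi\;\Theta^i\sigma.$$
By linearity, it suffices to show that these three real parts range over all of $\mathbb R^3$ as $\phi$ varies.

Otherwise there is a nonzero real polynomial $P$ with $\int\check\phi\,P(\Theta)\sigma=0$ for all $\phi$. Such $\phi$ are dense among the test functions on $(0,\infty)$, and $P(\Theta)\sigma$ is real. Its Fourier transform is therefore supported at $0$, so it is a polynomial.

Differentiating gives $P(\Theta+n)\sigma^{(n)}=0$ for large $n$. Once all roots of $P(\cdot+n)$ have negative real part, every nonzero solution of this Euler equation on a half-line is unbounded near $0$. Hence $\sigma^{(n)}=0$, a contradiction. ∎

## B A sphere of minima – Proof of Lemma 7

In (6) we may take each $g_i$ to be a polynomial times a cutoff in the first coordinate. The derivatives of $G_y$ up to order two can therefore be prescribed at finitely many distinct points $\omega_j\in S^3_+$. In particular,
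$$\text{the functions }\sigma(\omega_j\cdot x)\text{ and }x_l\,\sigma'(\omega_j\cdot x)\text{ are linearly independent.} \tag{11}$$

If the $g_i$ depend only on the first coordinate, we can average $y$ over $O(3)$, acting on the last three coordinates, without changing (6). Then $G_y(b,s\theta)$ depends only on $(b,s)$. Its derivatives in $(b,s)$ up to order two can still be prescribed at the points $(b_j^*,s_j^*)$.

On unit vectors, $K(\omega,\omega')=\mathsf k(\omega\cdot\omega')$. The smooth function $u\mapsto\mathsf k(\cos u)$ satisfies
$$2\mathsf k(1)-2\mathsf k(\cos u)=u^2\,\mathbb E[\sigma'(X_1)^2X_2^2]+o(u^2),$$
so $\mathsf k'>0$ just below $1$. Choose the $b_j^*$ distinct and so close together that $\mathsf k'_{ij}=\mathsf k'(\omega_i(\theta)\cdot\omega_j(\theta))>0$ for $i\ne j$. Put $a_1^*=1$ and $a_j^*=-a_0$ for $j\ge2$, where $a_0>0$.

Use coordinates $w_j=(b_j,s_j\theta_j)$ with $\theta_j\in S^2$. For invariant $y_0$, the risk (4) depends on the angles only through
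$$w_i\cdot w_j=b_ib_j+s_is_j-\tfrac12s_is_j|\theta_i-\theta_j|^2.$$
Near a point of $\Sigma$, up to terms of order three,
$$\mathcal D_{y_0}=\mathcal R(a,b,s)-\sum_{i<j}p_{ij}a_i^*a_j^*s_i^*s_j^*\mathsf k'_{ij}\,|\theta_i-\theta_j|^2,$$
where $\mathcal R$ is the risk when all angles agree. The angular term is at least $(ca_0-Ca_0^2)\sum_j|\theta_1-\theta_j|^2$. We fix $a_0$ so that this coefficient is positive.

It remains to give $\mathcal R$ a nondegenerate minimum at $(a^*,b^*,s^*)$. Prescribe the values of $G_{y_0}$ so that $\partial_{a_j}\mathcal R=0$. Prescribe its first derivatives so that $\partial_{b_j}\mathcal R=\partial_{s_j}\mathcal R=0$, which is possible because $p_{jj}a_j^*\ne0$.

The $a$-block of the Hessian is the form $v\mapsto2\mathbb E(\sum_jF_jv_j\sigma(\omega_j\cdot X))^2$, which is positive definite by (11). The second derivatives of $G_{y_0}$ enter only the diagonal blocks of the pairs $(b_j,s_j)$. Choose them so that these blocks are large multiples of the identity. The Hessian of $\mathcal R$ is then positive definite.

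Finally, multiplying $y_0$ and $a$ by a common factor multiplies $\mathcal D_{y_0}-1$ by its square. We may thus arrange that $\|y_0\|_\infty\le1/4$. ∎

## C The planar landscape – Proof of Lemma 8

Write $h=\rho(\mu)\mu^2(2+\chi\cos\varphi)$, where $\rho(\mu)=\sum_m\rho_m\psi(2^m\mu)$. The function $\rho$ is nondecreasing and is positive for $\mu>0$. It is constant on $[2/3,\infty)$ and on each plateau $[\frac232^{-m},2^{-m}]$. Also $0\le\chi\le1$ and $|\mu\chi'|\le1$, with $\chi=1$ near $0$ and $\chi=0$ on $[1,\infty)$.

*(i)* The first assertion is clear. The vector field $V=\mu\partial_\mu-100\partial_\nu$ is bounded on $\{|z|\le1\}\setminus I$ and annihilates $\varphi$. Therefore $Vh\ge2h-\rho\mu^2\ge h$, which gives $h\le C|\nabla h|$.

*(ii)* If $|z|\ge2\delta$, then $\cosh\mu\ge2$ and $\mu>1$. There $h$ is a positive multiple of $\mu^2$, and $z\cdot\nabla\mu=\operatorname{Re}\coth(\mu+i\nu)>0$.

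*(iii)* On $\Omega\setminus I$ the angle $\nu$ has a smooth branch with values in $(0,2\pi)$ or in $(-\pi,\pi)$. Take $m$ so large that $\chi=1$ on the $m$-th plateau. Across this plateau, $100\log\mu$ varies by $100\log(3/2)>6\pi$. Hence there is an integer $l$ such that $\varphi-2\pi l<\pi/6$ where $0<\mu\le\frac232^{-m}$, and $\varphi-2\pi l>5\pi/6$ where $\mu\ge2^{-m}$.

Fix a smooth nonincreasing function $\varsigma$ that equals $1$ on $(-\infty,\pi/6]$ and $0$ on $[5\pi/6,\infty)$. Put $\phi_m=\varsigma(\varphi-2\pi l)$, extended by $1$ on $I\cap\Omega$.

The complex derivative of $\mu+i\nu$ is $1/(\delta\sinh(\mu+i\nu))$, and $|\sinh(\mu+i\nu)|\ge\mu$. It follows that $|\nabla\varphi|\le C\mu^{-2}$ and $|\nabla^2\varphi|\le C\mu^{-4}$ for $\mu\le1$. This gives the $C^2$ bound.

Where $\nabla\phi_m\ne0$, we are on the plateau and $\sin\varphi\ge1/2$. There
$$\nabla h=\rho\mu^2\bigl(2(2+\cos\varphi)\nabla\mu/\mu-\sin\varphi\,\nabla\varphi\bigr).$$
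Since $\nabla\mu\perp\nabla\nu$, we have $|\nabla\varphi|\ge100|\nabla\mu|/\mu$. The first term in the bracket thus has at most $0.12$ times the length of the second. Consequently $\nabla h+e$ makes an acute angle with $-\nabla\varphi$, which is the direction of $\nabla\phi_m$. ∎

## D Planting the landscape – Proof of Lemma 9

We use the persistence of attracting manifolds of equilibria (Fenichel, 1979, Theorem 9.1; see also Hirsch et al., 1977, Theorem 4.1, and Eldering et al., 2018, Sections 2–3).

**Theorem 13.** *Let $V_0,V_1$ be smooth vector fields on $\mathbb R^d$. Let $V_0$ vanish on a compact smooth submanifold $\Sigma$ without boundary, at each point of which $\mathrm dV_0$ has $d-\dim\Sigma$ eigenvalues with negative real part. For small $\varepsilon$, the field $V=V_0+\varepsilon V_1$ has a $C^2$ invariant manifold $\Sigma_\varepsilon$ with the following properties.*

- *It tends to $\Sigma$ in $C^1$ as $\varepsilon\to0$, and it contains all zeros of $V$ in a fixed neighbourhood of $\Sigma$.*
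- *The projection $\Phi$ along stable fibres is a $C^2$ retraction of a neighbourhood of $\Sigma_\varepsilon$ onto $\Sigma_\varepsilon$, and $\mathrm d\Phi(V)=V\circ\Phi$.*

*Step 1: coordinates and the ball.* After a Euclidean motion, $\Sigma=rS^2\times\{0\}\subset\mathbb R^3\times\mathbb R^{5D-3}$ for some $r>0$. Write nearby points as $((r+n_0)\theta,n')$, put $n=(n_0,n')$, and let $z$ be a stereographic coordinate of $\theta$. This coordinate is conformal. The Euclidean gradient therefore has components $(\Gamma_0\nabla_z,\partial_n)$, with a smooth scalar $\Gamma_0>0$.

Let $W^*$ be the point $z=n=0$, let $\mathcal D_0=\mathcal D_{y_0}$, and let $Z=z\cdot\nabla_z+n\cdot\partial_n$. By Lemma 7, $\mathcal D_0=\mathcal D_0(W^*)+n^{\mathrm T}H(z,n)n$, where $H$ is smooth and $H(0,0)$ is positive definite. Also $Z(W)=W-W^*+O(|W-W^*|^2)$.

Hence there are $c_0>0$ and a ball $\mathcal H$ centred at $W^*$ such that $Z$ points strictly outward on $\partial\mathcal H$, and such that on $\mathcal H$ we have $|z|\le1$ and
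$$|\partial_n\mathcal D_0|\ge2c_0|n|,\qquad |\nabla_z\mathcal D_0|\le C|n|^2\le c_0|n|,\qquad Z\mathcal D_0\ge c_0|n|^2. \tag{12}$$
Choose $\delta$ with $\{|z|\le2\delta,|n|\le2\delta\}\subset\operatorname{int}\mathcal H$. Put $\mathcal A=\{z\in I,n=0\}$, which is an arc of a great circle.

*Step 2: the label.* Let $\chi_1\in\mathcal C_N$ have compact support in $(0,1)$, equal $1$ near $b_1^*$, and vanish near the other $b_j^*$. By flexibility there is a bounded $y_m$ that satisfies (6) with $g_1=g_2=0$ and
$$g_0\bigl(b,\sqrt{1-b^2}\,\theta\bigr)=-\frac{\chi_1(b)\,\psi(2-|z|^2)\,h_{m-1}(z)}{2p_{11}a_1^*}\qquad(m\ge1).$$
Choose $\bar\rho_m$ so small that $\sum_{m\ge0}\bar\rho_m\|y_{m+1}\|_\infty<\infty$. Put $y=y_0+\varepsilon\sum_{m\ge0}\rho_my_{m+1}$. For small $\varepsilon>0$ we have $|y|\le1/2$, so $y$ defines a binary label.

By (4), its risk is $\mathcal D=\mathcal D_0+\varepsilon\mathcal P$, where $\mathcal P$ is smooth and does not depend on $\varepsilon$. Only the first neuron contributes to $\mathcal P$ and $\nabla\mathcal P$ on $\Sigma$. For $|z|\le1$ this gives $\mathcal P(z,0)=h(z)$, and by Lemma 8(i),
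$$|\nabla\mathcal P(z,0)|\le C(h+|\nabla h|)\le C|\nabla h|.$$
Therefore, on $\mathcal H$,
$$|\partial_n\mathcal P|\le C(|\nabla h|+|n|),\qquad |\nabla_z\mathcal P-\nabla h|\le C|n|. \tag{13}$$

Consider a point of $\mathcal H$ where $|\partial_n\mathcal D|\le|\nabla_z\mathcal D|$. There (12) and (13) give $c_0|n|\le C\varepsilon(|\nabla h|+|n|)$. For small $\varepsilon$, every such point satisfies
$$|n|\le C\varepsilon|\nabla h|,\qquad |\nabla_z\mathcal D-\varepsilon\nabla h|\le C|n|^2+C\varepsilon|n|\le\tfrac\varepsilon4|\nabla h|. \tag{14}$$

*Step 3: the stationary set.* At a critical point, (14) forces $\nabla h=0$ and $n=0$. By Lemma 8(i), the point lies in $\mathcal A$. Conversely, $\nabla h=0$ on $I$, so $\nabla\mathcal D=0$ on $\mathcal A$.

By (12) and (13),
$$Z\mathcal D\ge c_0|n|^2+\varepsilon z\cdot\nabla h-C\varepsilon|n|\ge\tfrac{c_0}2|n|^2+\varepsilon z\cdot\nabla h-C\varepsilon^2.$$
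On $\partial\mathcal H$ we have $|n|\ge2\delta$ or $|z|\ge2\delta$. In the first case the right side is at least $c-C\varepsilon$. In the second it is at least $c\varepsilon-C\varepsilon^2$, by Lemma 8(ii). Thus $Z\mathcal D>0$ on $\partial\mathcal H$ for small $\varepsilon$. Since $Z$ points outward, no boundary point is stationary, and $S_{\mathcal H}=\mathcal A$.

*Step 4: the reduction.* Apply Theorem 13 to $-\nabla\mathcal D$, and put $\zeta=z\circ\Phi$. The arc $\mathcal A$ consists of zeros, so it lies in $\Sigma_\varepsilon$ and $\zeta=z$ on it. As $z$ is a chart of $\Sigma_\varepsilon$, the map $\zeta$ is a submersion near $\mathcal A$. This proves (i).

The gradient $\nabla\mathcal D$ is tangent to $\Sigma_\varepsilon$, which is a graph of small slope over $\Sigma$. Hence $|\partial_n\mathcal D|\le|\nabla_z\mathcal D|$ on $\Sigma_\varepsilon\cap\mathcal H$ for small $\varepsilon$, and (14) applies there. Since $\mathrm d\zeta(\nabla\mathcal D)=(\Gamma_0\nabla_z\mathcal D)\circ\Phi$, we obtain (ii).

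*Step 5: the noise.* We have $\operatorname{Var}(Y\mid F,X)\ge3/4$. For $W\in\Sigma$ and a vector $v\ne0$, it follows that
$$\operatorname{Var}(v\cdot\Delta(W))\ge3\,\mathbb E\bigl(v\cdot\nabla_W\Psi_{F\odot W}(X)\bigr)^2.$$
The right side is positive by (11), because $p_{jj}>0$ and $a_j^*\ne0$. Continuity gives (iii) for a small enough $\mathcal N$. ∎

## E The stochastic iterates

### E.1 Both endpoints are limit points – Proof of Lemma 10

By (3), the limit set lies in $\mathcal A$ and the projection acts finitely often. The limit set is connected, because the steps tend to zero. It therefore suffices to show that each endpoint of $\mathcal A$ is almost surely a limit point.

Fix an endpoint $\zeta=\pm\delta$, and let $\Omega=\{\pm\operatorname{Re}z<\delta\}$. Fix $r>0$ such that the closed $r$-neighbourhood of $\mathcal A$ lies in $\mathcal N$. If the endpoint is not a limit point, then for some integers $l,T$ the iterates from time $T$ on are unprojected and stay in the compact set
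$$U=\{W:\operatorname{dist}(W,\mathcal A)\le r,\ \pm\operatorname{Re}\zeta(W)\le\delta-1/l\}.$$
So consider the unprojected recursion started in $U$ at time $T$, and let $S$ be its exit time from $U$. We must show that the event
$$E=\{S=\infty,\ \operatorname{dist}(W_t,\mathcal A)\to0\}$$
has probability zero.

Take a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to $1$ near $U$ and compactly supported in $\zeta^{-1}(\Omega)$. Define the global $C^2$ functions $B_m=\vartheta\,\phi_m(\zeta)$ and $v=\vartheta\operatorname{Im}\zeta$.

*Step 1: on $E$ the drift is negligible.* Lemmas 8(iii) and 9(ii) give $\nabla B_m\cdot\nabla\mathcal D\ge0$ on $U$, and $\|B_m\|_{C^2}\le C16^m$. By Taylor's theorem, $B_m(W_{t\wedge S})+C16^m\tau_t^2$ is a nonnegative supermartingale. It tends to $1$ on $E$, so Fatou's lemma gives
$$\mathbb P(E\mid\mathcal F_t)\le B_m(W_{t\wedge S})+C16^m\tau_t^2.$$
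Take $m=m_t$. The last term tends to zero by (7). By Lévy's zero–one law, the left side tends to one almost surely on $E$. Thus, almost surely on $E$, we eventually have $B_{m_t}(W_t)>0$ and hence $\mu(\zeta(W_t))<2^{-m_t}$. Since $\tau_s\le\tau_t$ for $s\ge t$, Lemma 9(ii) and (7) give, almost surely on $E$ and for large $t$,
$$\sum_{s\ge t}\alpha_s|\nabla v\cdot\nabla\mathcal D|(W_s)\le C\tau_t\sum_{s\ge t}\frac{\alpha_s\eta_{m_s}}{\tau_s}=o(\tau_t). \tag{15}$$

*Step 2: the noise would have to cancel the position.* Put
$$\xi_s=\mathbf 1[S>s]\,\nabla v(W_s)\cdot(\Delta_s-\nabla\mathcal D(W_s)),\qquad M_t=v(W_t)-\sum_{s\ge t}\alpha_s\xi_s.$$
The series converges almost surely, as its partial sums form an $L^2$-bounded martingale.

On $E$ we have $v(W_s)\to0$. Summing Taylor expansions from time $t$ on shows that, on $E$, the variable $|M_t|$ is at most the left side of (15) plus $C\sum_{s\ge t}\alpha_s^2|\Delta_s|^2\mathbf 1[S>s]$. The latter sum has expectation $O(\tau_t^2)$. Hence, for every $c_1>0$,
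$$\mathbb P(E\cap\{|M_t|\ge c_1\tau_t\})\to0. \tag{16}$$

*Step 3: such cancellation is unlikely.* Since $\zeta$ is a submersion, Lemma 9(iii) gives $\mathbb E[\xi_s^2\mid\mathcal F_s]\ge c\,\mathbf 1[S>s]$. Also $\mathbb E[\xi_s^4\mid\mathcal F_s]\le C$. Orthogonality and Burkholder's inequality yield
$$\mathbb E[M_t^2\mid\mathcal F_t]\ge v(W_t)^2+c\tau_t^2\,\mathbb P(E\mid\mathcal F_t),\qquad \mathbb E[M_t^4\mid\mathcal F_t]\le C(v(W_t)^2+\tau_t^2)^2.$$
Let $E_t=\{\mathbb P(E\mid\mathcal F_t)\ge1/2\}$. By the Paley–Zygmund inequality there are $c_1,c_2>0$, independent of $t$, with $\mathbb P(|M_t|\ge c_1\tau_t\mid\mathcal F_t)\ge c_2$ on $E_t$. Since $\mathbb P(E_t\triangle E)\to0$,
$$\liminf_t\mathbb P(E\cap\{|M_t|\ge c_1\tau_t\})\ge c_2\mathbb P(E).$$
Comparison with (16) gives $\mathbb P(E)=0$. ∎

### E.2 Proofs of Proposition 5 and Corollary 6

*Proof of Proposition 5.* Only the terms $h_l$ with $l\ge m$ contribute to $\eta_m$. By choosing the amplitudes, we can therefore make $(\eta_m)$ smaller than any prescribed positive sequence.

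For any step sizes put $m_t=\max(0,\lfloor\frac14\log_2(1/\tau_t)\rfloor)$. Then $m_t\to\infty$ and $4^{m_t}\tau_t\to0$. With $m_t$ and $\tau_t$ computed from $(\bar\alpha_t)$, require
$$\eta_m\le2^{-m^2},\qquad \eta_m\sum_{t:m_t=m}\bar\alpha_t/\tau_t\le2^{-m}.$$
Each sum here is finite. The second bound gives (7) for $(\bar\alpha_t)$, and (7) is unaffected when the step sizes are multiplied by a constant. For $\alpha_t=ct^{-\gamma}$ we have $\tau_t\asymp t^{1/2-\gamma}$ and $m_t\asymp\log t$, so the first bound gives (7). Lemmas 9 and 10 now identify $S_{\mathcal H}$ and the limit set.

Every minimizer over $\mathcal H$ is stationary, and $\mathcal D$ is constant on $\mathcal A$. Thus $\mathcal A$ is the set of minimizers. Finally, the $2D$ hidden weight vectors at the two endpoints are distinct points of $S^3_+$. By (11), the two networks differ at some input $x$. ∎

*Proof of Corollary 6.* Take a smaller concentric ball $\mathcal H'$ with $\mathcal A\subset\operatorname{int}\mathcal H'$. The function $\mathcal D-\min_{\mathcal H}\mathcal D$ is at least some $c>0$ on $\mathcal H\setminus\operatorname{int}\mathcal H'$. Interpolate it with the constant $c$ on this shell. This gives a smooth $L\ge0$ with bounded second derivatives, equal to that function near $\mathcal H'$ and at least $c$ outside $\mathcal H'$.

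If $S$ is the exit time from $\mathcal H'$, then $L(W_{t\wedge S})+C\tau_t^2$ is a nonnegative supermartingale. Since $L$ and $\nabla L$ vanish on $\mathcal A$,
$$\mathbb P(S<\infty)\le C(\operatorname{dist}(W_1,\mathcal A)^2+\tau_1^2).$$
On $\{S=\infty\}$ the projected and unprojected iterates agree, so Proposition 5 applies. ∎

## F Light tails – Proof of Proposition 11

A smooth function $u$ is *Łojasiewicz* if each critical point $W^*$ has a neighbourhood on which $|\nabla u|\ge c|u-u(W^*)|^\theta$, for some $c>0$ and $\theta\in[1/2,1)$. We use two known results.

1. The functions of a quasianalytic class $\mathcal C_N$, restricted to compact boxes, are definable in a polynomially bounded o-minimal structure (Rolin et al., 2003). They are therefore Łojasiewicz (Kurdyka, 1998). Their critical sets in a closed ball have finitely many components, on each of which the function is constant.
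2. Let $u$ be Łojasiewicz, and let $W_{t+1}=W_t-ct^{-\gamma}(\nabla u(W_t)+\xi_t)$ be adapted, with $2/3<\gamma\le1$. Consider the event that $W_t$ is bounded, $\limsup_t\mathbb E[|\xi_t|^4\mid\mathcal F_t]<\infty$, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$ for all large $t$. Almost surely on this event, $W_t$ converges to a critical point. This is a case of the main theorem of Dereich and Kassing (2021).

We first show that $\mathcal D$ lies in a quasianalytic class. If $\sigma$ is a polynomial, or if there is no hidden layer, then $\mathcal D$ is a polynomial.

Otherwise $\sigma$ is holomorphic near the strip $|\operatorname{Im}s|\le1$, and $\sigma,\sigma'$ are bounded on this strip. Let $W$ range over a compact set, and perturb each weight by a complex number of modulus at most $c/(1+|x|)$. For small $c$, induction over the layers shows that every preactivation changes by at most one, for every input $x$ and every filter.

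The loss, written as a sum of squares, thus extends holomorphically to this polydisc with a uniform bound. Cauchy's estimates bound the derivatives of $\mathcal D$ of order $k$ by $C^{k+1}k!N_k$, where $N_k=\mathbb E(1+|X|)^k$. This sequence is nondecreasing and log-convex, and $(k!N_k)^{1/k}\le k(1+\ell_k)$. By (2), the class $\mathcal C_N$ is quasianalytic.

The two cited results now prove the claim for the unprojected iterates. For each fixed $T$, they also apply to the recursion that projects only up to time $T$. Under (A4), statement (3) holds and the projection acts finitely often. Almost surely, the iterates of (1) therefore coincide with one of these countably many recursions. They are bounded, so they converge. ∎
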